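# Structural Balance and Exact Community Recovery from Opinion and Tie Co-evolution on Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Luo and Gao introduced a model in which opinions $v_i$ and signed ties $w_{ij}$ drive each other:

- *Opinion dynamics:* $v_i$ changes at rate $\sum_j w_{ij}v_j$, summed over the neighbors of $i$.
- *Appraisal dynamics:* $w_{ij}$ changes at rate $v_iv_j$.

They analyzed the complete graph, where the system reduces to a matrix Riccati equation. Their simulations suggested that on other networks it also produces structural balance and detects communities. We prove both phenomena for the continuous-time model on sparse undirected random networks.

Our main result concerns the Erdős–Rényi graph with average degree $d\gg\log^3 n$ and independent centered Gaussian opinions and ties of fixed variances. With high probability, before the solution blows up, the network splits permanently into two camps, and every cycle is balanced.

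Our second result concerns the symmetric two-community block model with edge probabilities $a\log n/n$ and $b\log n/n$. All ties start at a fixed positive value, and a random fraction $\gg 1/\log n$ of the individuals start with their true labels as opinions. If $\sqrt a-\sqrt b>\sqrt2$, then with high probability the opinions take and keep the correct signs. This is the information-theoretic threshold for exact recovery.

## 1 Introduction

People adopt the views of those they like, and they come to like those who share their views. A basic question about social networks is whether this local feedback is enough to produce global order.

The classical form of such order is structural balance. A signed network is balanced if every cycle has an even number of negative edges. Cartwright and Harary [7] showed that this happens exactly when the individuals form two camps, with positive ties inside the camps and negative ties between them.

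Wang, Luo and Gao [20] proposed a dynamics that contains only the feedback between opinions and ties. Its rules do not mention triangles or camps. They showed that for generic initial values on the complete graph, either balance emerges or all opinions tend to zero. They also found experimentally that a few opinionated seeds lead the dynamics to the communities of real networks. The theory for non-complete graphs was left open.

That case is the one that matters for the explanation. Each person knows a tiny part of a society, and a complete graph has no communities to find. Two difficulties appear on a sparse graph. First, the Riccati equation is lost, and with it the explicit solution. Second, the solution ends at the first blow-up, which may occur in one small neighborhood. Global balance requires every tie in the network to settle before this happens anywhere.

### 1.1 Our Contribution

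We study the continuous-time model of [20] on undirected graphs without loops. "With high probability" (w.h.p.) means with probability tending to $1$ as $n\to\infty$.

1. **Balance on sparse networks (Theorem 4.1).** On $G(n,p)$ with $np/\log^3n\to\infty$, independent centered Gaussian initial values of fixed variances lead w.h.p. to sign stability and strict balance of all cycles. No vertex or edge is exceptional. The two camps have almost equal sizes.

2. **Optimal community recovery (Theorem 4.6).** In the symmetric two-community block model of logarithmic degree, take the seeded initialization of [20], with any fixed positive tie strength and a seed fraction $\gg1/\log n$. Everywhere above the exact recovery threshold, w.h.p. all opinions acquire the correct signs permanently. All ties inside communities are then positive, and all but a vanishing fraction of the ties between them are negative.

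For the first result we rescale the solution to a sphere. We show that perturbations of the rescaled solution grow by at most a constant factor while the opinions grow by a large power of $n$. Deleting one individual is such a perturbation, and this lets us control all neighborhoods at once. Finally, the flow preserves volume, and we use this to show that nobody remains undecided.

## 2 Related Work

### 2.1 Opinion Dynamics and Communities

Altafini [3] studied opinions under antagonistic ties that are fixed in advance. Morărescu and Girard [16] detect communities by cutting ties between individuals who disagree. Becchetti et al. [6] read communities from local averaging, and Xing, Bizyaeva and Johansson [21] read them from equilibria of a nonlinear opinion model on a fixed graph. Couthures et al. [8] alternate saturated opinion dynamics with pruning, and prove exact separation from an explicit set of initial opinions.

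The exact recovery threshold is due to Abbe, Bandeira and Hall [1] and to Mossel, Neeman and Sly [17]. Saad and Nosratinia [18] showed that it does not move when a random fraction of the labels, bounded away from $1$, is revealed. Spectral methods attain it [2]. Our second result shows that the unmodified social dynamics attains it too.

### 2.2 Structural Balance and Signed Networks

See [19] for a recent survey. Antal, Krapivsky and Redner [4] flip signs in unbalanced triangles. Marvel, Kleinberg, Kleinberg and Strogatz [14] proved that the equation $W'=W^2$ of Kułakowski et al. [10] reaches balance from random initial values. Their proof, like the analysis in [20], needs the complete graph.

Liu et al. [12] couple opinions to all-to-all appraisals. Mei, Chen, Friedkin and Dörfler [15] obtain two-camp balance on non-complete graphs in a different, finite-state model, where random updates almost surely reach an absorbing state. The model here is deterministic and has a finite lifetime. To our knowledge, Theorem 4.1 is the first proof that it balances sparse networks from random ties.

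Two of our tools are borrowed. Rescaling near a blow-up goes back to Giga and Kohn [9]. Comparison with a copy of the system that omits one individual is the leave-one-out method, as used in [2, 13].

## 3 Co-Evolution Model

Let $G=([n],E)$ be a simple graph with adjacency matrix $A$. The state consists of opinions $V=(v_i)$ and ties $w_{ij}=w_{ji}$ for $ij\in E$. We collect the ties in a matrix $W$ that is zero off $E$. The model is

$$\frac{dv_i}{dt}=\sum_{j\sim i}w_{ij}v_j,\qquad \frac{dw_{ij}}{dt}=v_iv_j\quad(ij\in E).\tag{1}$$

Let $[0,T)$ be the maximal interval of existence. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\ell=\log n$. The constants $c,C>0$ do not depend on $n$, which is always large.

The next two lemmas are proved in Appendix A.

**Lemma 3.1.**

1. *For $\sigma\in\{\pm1\}^n$, the switching $v_i\mapsto\sigma_iv_i$, $w_{ij}\mapsto\sigma_i\sigma_jw_{ij}$ maps solutions to solutions.*
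2. *The flow preserves Lebesgue measure on $\mathbb R^n\times\mathbb R^E$.*
3. *If $V(0)\ne0$, then $\frac{d^2}{dt^2}\log|V|\ge |V|^{-2}\sum_{i,j}A_{ij}v_i^2v_j^2\ge0$.*

Part (3) sharpens the convexity of $|V|^2$ observed in [20]. The next lemma lets us determine the final signs without analyzing the blow-up. Given $\sigma$, call an edge *frustrated* if $\sigma_i\sigma_jw_{ij}\le0$.

**Lemma 3.2.** *Suppose that at time $t_0$ every $i$ satisfies*

$$\sigma_iv_i>0\qquad\text{and}\qquad v_i^2>\sum_{j:\ ij\text{ frustrated}}w_{ij}^2 .$$

*Then on $[t_0,T)$ all $\sigma_iv_i$ remain positive and all $\sigma_i\sigma_jw_{ij}$ increase. If $E\neq\emptyset$ and no edge is frustrated, then $T<\infty$.*

We use two published bounds on random matrices.

- If edges are independent with probabilities at most $d/n$, where $d\ge c\ell$, then $\|A-\mathbb EA\|\le C\sqrt d$ w.h.p. [11, Theorem 5.2].
- If a symmetric matrix has independent standard Gaussian entries on the edges of a graph of maximum degree $\Delta$, and zeros elsewhere, then w.h.p. its norm is at most $C(\sqrt\Delta+\sqrt\ell)$ [5].

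## 4 Analysis of the Opinion and Social Tie Evolution

### 4.1 Emergence of Structural Balance

**Theorem 4.1.** *Fix $\varsigma>0$. Let $G\sim G(n,p)$, where $d=np$ satisfies $d/\log^3n\to\infty$. Let the values $v_i(0)\sim N(0,1)$ and $w_{ij}(0)\sim N(0,\varsigma^2)$, $ij\in E$, be independent. Then w.h.p. there are $\sigma\in\{\pm1\}^n$ and $t_0=O(d^{-1/2})$ with $t_0<T<\infty$ such that*

$$\operatorname{sgn}v_i(t)=\sigma_i,\qquad \operatorname{sgn}w_{ij}(t)=\sigma_i\sigma_j$$

*for all vertices, all edges and all $t\in[t_0,T)$. In particular, the product of the ties along every cycle is positive. Each camp has $(\frac12+o(1))n$ members.*

We first set up the rescaling. Put

$$L=(d/\ell)^{1/4},\qquad \eta=L/\sqrt d,\qquad S=80\ell .$$

The assumption on $d$ gives $L/\sqrt\ell\to\infty$ and $\eta S\to0$.

Let a dot denote the derivative in $\tau=t\sqrt d$. Put $m_{ij}=w_{ij}-w_{ij}(0)$, $X=(V,m)\in\mathbb R^n\times\mathbb R^E$ and $M=W(0)/\sqrt d$. Write $MX=(MV,0)$. Then (1) becomes

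$$\dot X=\nabla F(X)+MX,\qquad F(X)=\frac1{\sqrt d}\sum_{ij\in E}m_{ij}v_iv_j .$$

Define $R=|X|/\sqrt{3n/2}$, $\omega=1/R$ and $Y=(y,z)=X/R$. Introduce the clock $s=\int_0^\tau R$, and let a prime denote $d/ds$. Then $|Y|^2=3n/2$, and $(Y,\omega)$ solves the following system with forcing $f=0$:

$$Y'=\nabla F(Y)+\omega MY+f-\kappa Y,\qquad \omega'=-\kappa\omega,\qquad
\kappa=\frac{3F(Y)+\langle Y,\omega MY+f\rangle}{|Y|^2}.\tag{2}$$

For each individual put

$$Y_i=(y_i,(z_{ij})_{j\sim i}),\qquad b_i=(y_j/\sqrt d)_{j\sim i}.$$

Also put $g=|Y'|/\sqrt n$.

W.h.p. all degrees lie in $[d/2,2d]$, and

$$\begin{gathered}\|A-p\mathbf 1\mathbf 1^T\|\le C_A\sqrt d,\qquad \|M\|\le C,\qquad \max|w_{ij}(0)|\le\ell,\\
0.9\le |V(0)|/\sqrt n\le1.1,\qquad |\langle V(0),MV(0)\rangle|\le\eta|V(0)|^2 .\end{gathered}\tag{3}$$

For the last bound, note that given $G$ and $V(0)$, the ratio $\langle V(0),MV(0)\rangle/|V(0)|^2$ is a centered Gaussian of variance $O(1/d)$. We work on this event.

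Call a state *regular* if

$$\max_i\Big||b_i|^2-\frac{|y|^2}n\Big|\le\eta,\qquad
\big\|\operatorname{diag}(y)(A-p\mathbf 1\mathbf 1^T)\operatorname{diag}(y)\big\|\le(C_A+8)\eta d.\tag{4}$$

Informally, every neighborhood is then a fair sample of the population. The following four statements are proved in Appendix B.

**Lemma 4.2 (growth).** *Suppose the solution is regular on $[0,s_*]$, where $s_*\le S$. Then on this interval $\tau\le C$, $|y|^2\ge cn$, and*

$$\omega\asymp e^{-s},\qquad \frac{|y|^2}{n}=1+O(\omega),\qquad \kappa=1+O(\omega+\eta),\qquad \int_s^{s_*}g^2\le C(e^{-s}+\eta).$$

**Lemma 4.3 (stability).** *Under the same assumption, let $(\tilde Y,\tilde\omega)$ solve (2) on $[r,s_*]$ with forcing $f$ and $|\tilde Y|=|Y|$. Put*

$$D=\tilde Y-Y,\qquad \xi=\sqrt n\,|\log(\tilde\omega/\omega)|,\qquad \delta_*=|D(r)|+\xi(r)+\int_r^{s_*}|f|.$$

*As long as $|D|\le L$ and $\xi\le\sqrt n$, we have*

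$$|D|+e^{-s/2}\xi\le C\delta_*,\qquad \xi\le CS\delta_*,$$

$$|D'|+\sqrt n\,|\tilde\kappa-\kappa|\le C(|D|+\omega\xi+|f|).\tag{5}$$

*The constants do not depend on $r$ or $s_*$.*

**Proposition 4.4.** *W.h.p. the solution exists and is regular on $[0,S]$, and on this interval $|Y_i|\le L$ and $|b_i'|^2\le C(g^2+\eta)$ for every $i$.*

**Proposition 4.5.** *W.h.p. $|y_i(s)|\ge n^{-6}$ for all $i$ and all $s\in[S/2,S]$.*

**Proof of Theorem 4.1.** By Proposition 4.5, $y_i$ has a constant sign $\sigma_i$ on $[S/2,S]$. Integrating the equation for the ties gives

$$z_{ij}(s)=\frac1{\sqrt d}\int_0^s\frac{\omega(s)}{\omega(r)}\,y_i(r)y_j(r)\,dr.\tag{6}$$

Take $s=S$ and split the integral at $S/2$. Since $\omega w_{ij}=z_{ij}+\omega w_{ij}(0)$, we obtain

$$\sigma_i\sigma_j\,\omega w_{ij}\ge d^{-1/2}\big(cn^{-12}-CL^2n^{-40}\big)-C\ell n^{-80}>0 .$$

So no edge is frustrated at $s=S$, and Lemma 3.2 applies. The corresponding time is $t_0=\tau/\sqrt d\le C/\sqrt d$.

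The initial distribution is invariant under switching. Hence, conditionally on reaching a state with nonzero opinions and no frustrated edge, the final sign vector is uniform on $\{\pm1\}^n$. This gives the sizes of the camps. ∎

### 4.2 Emergence of Community Structure

The notation introduced here is local to this subsection and Appendix C. Fix $a>b>0$ and $\varepsilon>0$. Let $\sigma\in\{\pm1\}^n$ have sum zero. Join each pair $i,j$ independently, with probability $a\ell/n$ if $\sigma_i=\sigma_j$ and $b\ell/n$ otherwise.

Each individual is independently a *seed* with probability $\gamma$. A seed starts with $v_i(0)=\sigma_i$, and everyone else starts with $v_i(0)=0$. Every tie starts at $\varepsilon$.

**Theorem 4.6.** *Suppose $\sqrt a-\sqrt b>\sqrt2$ and $\gamma\log n\to\infty$. Then w.h.p. there is $t_0<T$ such that throughout $[t_0,T)$:*

1. *$\operatorname{sgn}v_i=\sigma_i$ for every $i$;*
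2. *every tie inside a community is positive;*
3. *all but an $O(1/\log n)$ fraction of the ties between the communities are negative, and all of them are negative if $a+b\ge5$.*

The threshold is optimal. If $\sqrt a-\sqrt b<\sqrt2$ and $\gamma$ is bounded away from $1$, no algorithm recovers all labels w.h.p. [1, 17, 18]. The adaptation of ties is also essential. With frozen positive ties on a connected graph, all opinions eventually have the same sign, unless $V(0)$ is orthogonal to the Perron vector.

Put

$$\lambda=\frac{(a-b)\ell}2,\qquad r=\frac{a+b}{a-b},\qquad h=\frac1{\varepsilon\sqrt\lambda},\qquad P=\frac A\lambda,\qquad \bar P=\frac{r\mathbf 1\mathbf 1^T+\sigma\sigma^T}n .$$

Use the variables $x=hV$ and $\tau=\varepsilon\lambda t$, and let a prime denote $d/d\tau$. With $\circ$ for the entrywise product, (1) becomes

$$x'=Px+N_P(x),\qquad N_P(x)(\tau)=\int_0^\tau x(u)\circ P\big(x(u)\circ x(\tau)\big)\,du,\tag{7}$$

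and the ties are $w_{ij}=\varepsilon\big(1+\int_0^\tau x_ix_j\big)$.

Let $d_i=(P\mathbf 1)_i$ and $c_i=\sigma_i(P\sigma)_i$. For some constant $c_0>0$, w.h.p.

$$\|P-\bar P\|\le Ch,\qquad c_0\le c_i\le d_i\le C\quad\text{for all }i.\tag{8}$$

The first bound follows from [11]. By the Chernoff bound, $\max d_i\le C$ fails with probability at most $n^{-10}$. For the lower bound on $c_i$, take $e^\theta=\sqrt{a/b}$. Then

$$\mathbb E\,e^{-\theta\lambda c_i}\le 2n^{-(\sqrt a-\sqrt b)^2/2},$$

so Markov's inequality and a union bound apply when $c_0$ is small.

We compare $x$ with an explicit profile. Let $f$ solve $f'=f+rf\int_0^\tau f^2$ with $f(0)=\gamma h$. Let $\psi_i$ solve

$$\psi_i'=c_if+d_if\int_0^\tau\psi_if,\qquad\psi_i(0)=0.\tag{9}$$

In the clock $\phi=\int_0^\tau f$ both equations are linear, and

$$f=\gamma h\cosh(\sqrt r\,\phi)+\frac{\sinh(\sqrt r\,\phi)}{\sqrt r},\qquad \psi_i=c_i\frac{\sinh(\sqrt{d_i}\,\phi)}{\sqrt{d_i}} .$$

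Fix a constant $\phi_1\ge1$, and let $\tau_1$ be the time at which $\phi=\phi_1$. Since $f$ increases, on $[0,\tau_1]$ we have

$$0\le\log\frac{f(\tau)}{f(0)}-\tau\le r\int_0^\tau f\phi\le r\phi_1^2 .$$

Also $f(\tau_1)\asymp1$ and $\phi\le f$. Hence on $[0,\tau_1]$,

$$f\asymp\gamma he^\tau\asymp e^{\tau-\tau_1},\qquad 0\le\psi_i\le Ce^{\tau-\tau_1}.\tag{10}$$

The following proposition is proved in Appendix C.

**Proposition 4.7.** *For each fixed $\phi_1$, w.h.p. the solution exists on $[0,\tau_1]$ and $\sigma_ix_i=\psi_i+o(e^{(\tau-\tau_1)/4})$, uniformly in $i$ and $\tau$.*

**Proof of Theorem 4.6.** At time $\tau_1$, Proposition 4.7 and (10) give $\sigma_ix_i\ge c_0\phi_1-o(1)$ and

$$\frac{\sigma_i\sigma_jw_{ij}}\varepsilon=\sigma_i\sigma_j+I_{ij}+o(1),\qquad I_{ij}=\int_0^{\phi_1}\frac{\psi_i\psi_j}{f}\,d\phi\ge0 .$$

So ties inside communities are positive, and each frustrated tie has $w_{ij}^2\le2\varepsilon^2$. Individual $i$ has $\lambda d_i$ ties, and $v_i^2=\varepsilon^2\lambda x_i^2$. Thus Lemma 3.2 applies once $c_0^2\phi_1^2>3\max_i d_i$. This proves parts (1) and (2).

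Suppose $d_i,d_j\ge r/4$. For $\phi\ge1$ we then have $\psi_i,\psi_j\ge ce^{\sqrt r\phi/2}$ and $f\le Ce^{\sqrt r\phi}$, with constants independent of $\phi_1$. So $I_{ij}\ge c(\phi_1-1)\ge2$ when $\phi_1$ is large. Such an edge is not frustrated at $\tau_1$, and by Lemma 3.2 it is never frustrated afterwards.

Since $|P\mathbf 1-r\mathbf 1|^2\le Ch^2n$, only $O(n/\ell)$ individuals have $d_i<r/4$. They meet $O(n)$ edges, while $\Theta(n\ell)$ edges join the two communities. Finally, the Chernoff bound gives

$$\Pr(d_i<r/4)\le n^{-(a+b)(3-\log4)/8+o(1)} .$$

This is $o(1/n)$ when $a+b\ge5$, which completes part (3). ∎

## 5 Conclusion and Future Work

From Gaussian initial values, the feedback between opinions and ties balances a random network in which each individual has only polylogarithmically many acquaintances. From a vanishing fraction of seeds, the same feedback recovers two planted communities down to the information-theoretic threshold.

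We have not proved that degree of order $\log^3n$ is necessary, but a heuristic suggests that it is. An individual with $y_i^2\approx\log n$ strengthens its neighbors, who strengthen it in return. This gives roughly $(\log y_i^2)''=y_i^2/d$, which blows up at $s\asymp\sqrt{d/\log n}$. The least opinionated individual has $|y_i|\approx1/n$ and needs $s\asymp\log n$ to overturn its initial ties. The two times agree when $d\asymp\log^3n$.

**Conjecture 5.1.** *In the setting of Theorem 4.1, but with $\log n\le d=o(\log^3n)$, w.h.p. the network is never balanced.*

Our theorems concern signs, and do not assert that every tie diverges at time $T$. Directed ties, vector opinions and the discrete-time model are not treated here.

## Appendix A. Model

**Proof of Lemma 3.1.** Part (1) follows by substitution. For part (2), no variable occurs in its own derivative, so the vector field has divergence zero.

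For part (3), $V$ solves a linear equation and so never vanishes. Put $u=V/|V|$. Then $\frac d{dt}\log|V|=\langle u,Wu\rangle$ and $\frac{du}{dt}=Wu-\langle u,Wu\rangle u$. Therefore

$$\frac{d^2}{dt^2}\log|V|=2\Big|\frac{du}{dt}\Big|^2+\frac{\sum_{i,j}A_{ij}v_i^2v_j^2}{|V|^2}.\qquad∎$$

**Proof of Lemma 3.2.** After switching we may assume $\sigma=\mathbf 1$. While all opinions are positive, all ties increase, and

$$\frac d{dt}\Big(v_i^2-\sum_{j\sim i}\min(w_{ij},0)^2\Big)=2v_i\sum_{j\sim i}\max(w_{ij},0)\,v_j\ge0 .$$

The bracket is positive at $t_0$, so no opinion can be the first to reach zero.

If all ties are positive, fix an edge $ij$ and put $\mu=\min(v_i,v_j,w_{ij})>0$. Then $d\mu/dt\ge\mu^2$ almost everywhere, so $T<\infty$. ∎

## Appendix B. Evolution on Erdős–Rényi Graphs

Let $H(X)$ be the Hessian of $F$. Since $F$ is a cubic form, $H$ is linear in $X$, and

$$H(X)X=2\nabla F(X),\qquad \nabla F(X+D)-\nabla F(X)=H(X+D/2)D .$$

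The Cauchy–Schwarz inequality gives $\|H(X)\|\le C|X|/\sqrt d$. At a regular state, every $a\in\mathbb R^n$ satisfies

$$\frac1d\sum_{i,j}A_{ij}a_iy_ia_jy_j=\frac{\langle a,y\rangle^2}n+O(\eta)|a|^2.\tag{11}$$

Differential inequalities for norms are understood almost everywhere.

### B.1 Growth

**Proof of Lemma 4.2.** Put $\rho=|V|/\sqrt n$, $\beta=\sqrt{2/n}\,|m|$ and $k=\dot\rho/\rho$. Then $R^2=(2\rho^2+\beta^2)/3$. By Lemma 3.1(3) and (11),

$$\dot k\ge\Gamma:=\frac{\sum_{i,j}A_{ij}v_i^2v_j^2}{d|V|^2}=\rho^2+O(\eta R^2).$$

Moreover $k|V|^2=\langle V,MV\rangle+2\langle m,\dot m\rangle$ and $|\dot m|^2=\Gamma|V|^2/2$. These identities give

$$k\le C+\frac{\beta\sqrt\Gamma}\rho,\qquad \Big|\frac d{d\tau}(\rho^2-\beta^2)\Big|\le C\rho^2.\tag{12}$$

Consider the maximal initial interval on which $\beta\le\eta^{-1/4}\rho$. There $\rho^2/2\le\Gamma\le2\rho^2$. Since $k$ increases from $k(0)\ge-\eta$, we have $\rho\ge1/2$ for $\tau\le1$. Hence $k\ge0$ for $\tau\ge8\eta$. It follows that $\rho\ge1/2$ and $k\ge\tau/8-\eta$ throughout the interval.

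By (12),

$$\int_0^\tau\rho^2\le2(k+\eta)\le C(1+\beta),\qquad\text{so}\qquad|\rho^2-\beta^2|\le C(1+\beta).$$

Thus $|\rho-\beta|\le C$ and $\beta\le C\rho$, and the interval extends to $s_*$. In particular

$$R\asymp\rho,\qquad R=\rho+O(1),\qquad\Gamma=(1+O(\eta))\rho^2 .$$

This proves the claims about $|y|^2/n=\rho^2/R^2$.

Until $k$ first becomes nonnegative we have $\rho\le1.1$. From then on, for a suitable $C$,

$$\frac d{d\tau}\big(k^2-(1-C\eta)\rho^2\big)=2k\big(\dot k-(1-C\eta)\rho^2\big)\ge0 .$$

Together with (12), this gives $k=\rho+O(1+\eta\rho)$.

For $\tau\ge9$ we now have $k\ge\max(1,\rho/2-C)\ge c\rho$. So $1/\rho$ decreases at rate at least $c$, and hence $\tau\le C$. Equivalently, $\int_0^{s_*}\omega\,ds\le C$.

By (12), $\frac d{d\tau}R^2=2k\rho^2+O(\rho^2)$. Therefore $\kappa=\dot R/R^2=1+O(\omega+\eta)$. Integrating $\omega'=-\kappa\omega$ and using $\eta S\to0$ gives $\omega\asymp e^{-s}$.

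Finally, (2) gives $F(Y)=\frac n2(1+O(\omega+\eta))$. Since $Y'\perp Y$,

$$F(Y)'=|Y'|^2-\omega\langle MY,Y'\rangle\ge\tfrac12|Y'|^2-C\omega^2n .$$

Integrating from $s$ to $s_*$ gives the bound on $g$. ∎

### B.2 Stability

The key point is that, in directions tangent to the sphere, the expansion by $H$ exceeds the contraction by $\kappa$ by at most an amount with bounded integral.

**Lemma B.1.** *Under the assumption of Lemma 4.2, $\|H(Y)\|\le C$. There is a function $\theta\ge\omega+\eta$ with $\int_0^{s_*}\theta\le C$ such that*

$$\langle D,H(Y)D\rangle\le(1+C\theta)|D|^2\qquad\text{for all }D\perp Y.$$

*Proof.* For any $D=(a,B)$,

$$\langle D,H(Y)D\rangle=\frac2{\sqrt d}\sum_{ij\in E}z_{ij}a_ia_j+\frac2{\sqrt d}\sum_{ij\in E}B_{ij}(a_iy_j+a_jy_i).$$

By (6) and (11), the first term has absolute value at most

$$C\int_0^se^{r-s}\Big(\frac{\langle a,y(r)\rangle^2}n+\eta|a|^2\Big)dr .$$

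By (4) and (11), the second has absolute value at most

$$\begin{aligned}|B|^2+\frac1d\sum_{ij\in E}(a_iy_j+a_jy_i)^2&=|B|^2+\sum_i|b_i|^2a_i^2+\frac1d\sum_{i,j}A_{ij}a_iy_ia_jy_j\\
&\le(1+C\omega+C\eta)|D|^2+\frac{\langle a,y\rangle^2}n .\end{aligned}$$

So $\|H(Y)\|\le C$. Define

$$\theta(s)=\omega+\eta+g^2+\int_0^se^{r-s}(s-r)\Big(\int_r^sg^2\Big)dr .$$

Fubini's theorem and Lemma 4.2 give $\int\theta\le C$. If $a\perp y(s)$, then

$$\langle a,y(r)\rangle^2\le|a|^2|y(r)-y(s)|^2\le n|a|^2(s-r)\int_r^sg^2 .$$

Thus $H_1=H(Y)-I$ satisfies $\langle D,H_1D\rangle\le C\theta|D|^2$ whenever $a\perp y$.

Now let $D\perp Y$. Put $\mu=\langle a,y\rangle/|y|^2$, so that $|\mu|\sqrt n\le C|D|$. The preceding bound applies to $D-\mu Y$, and gives

$$\langle D,H_1D\rangle\le C\theta|D|^2+2\mu\langle D,H_1Y\rangle-\mu^2\langle Y,H_1Y\rangle .$$

Since $H(Y)Y=2(Y'+\kappa Y-\omega MY)$, we have

$$|\langle D,H_1Y\rangle|\le C(g+\omega)\sqrt n\,|D|,\qquad\langle Y,H_1Y\rangle=\tfrac32n+O((\omega+\eta)n).$$

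After completing the square in $\mu$, the terms involving $\mu$ contribute at most $C(g^2+\omega+\eta)|D|^2$. ∎

**Proof of Lemma 4.3.** Since $|D|\le L$, we have $\|H(D)\|\le C\eta$. So $\|H\|\le C$ and $|\nabla F|\le C\sqrt n$ on the segment from $Y$ to $\tilde Y$. Also $|\tilde\omega-\omega|\le C\omega\xi/\sqrt n$. The formula for $\kappa$ now gives the bound on $\tilde\kappa-\kappa$ in (5). The bound on $D'$ follows from

$$D'=\big(H(Y+D/2)-\kappa+\omega M\big)D+(\tilde\omega-\omega)M\tilde Y+f-(\tilde\kappa-\kappa)\tilde Y .$$

Because $|\tilde Y|=|Y|$, we have $\langle D,\tilde Y\rangle=-\langle D,Y\rangle=|D|^2/2$. So the components of $D$ along $Y$ and along $\tilde Y$ have length at most $\eta|D|$. Take the inner product of the last display with $D$. Lemma B.1 and the estimate $\kappa=1+O(\theta)$ give

$$|D|'\le C(\theta|D|+\omega\xi+|f|).$$

By (5), $\xi'\le C(|D|+\omega\xi+|f|)$. Hence $\Delta=|D|+e^{-s/2}\xi$ satisfies

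$$\Delta'\le C(\theta+e^{-s/2})\Delta+C|f| .$$

Grönwall's inequality gives $\Delta\le C\delta_*$. Integrating $\xi'\le C(\Delta+|f|)$ gives $\xi\le CS\delta_*$. ∎

### B.3 Leaving One Individual Out

**Proof of Proposition 4.4.** Run the dynamics on $G-i$, and put zeros in the coordinates of $i$ and its edges. Rescale this solution as in Section 4.1, with the same $n$ and $d$ but with its own $R$ and its own clock. Call the result $(Y^{(i)},\omega^{(i)})$. Its opinion part $y^{(i)}$ is independent of the edges and ties at $i$.

The zero coordinates contribute nothing to the other equations. So $(Y^{(i)},\omega^{(i)})$ solves (2) on the whole graph $G$, with forcing

$$f=-\omega^{(i)}(My^{(i)})_i\,e_i,$$

where $e_i$ is the unit vector of the $i$th opinion. Let $D^{(i)}$ and $\xi^{(i)}$ be as in Lemma 4.3.

*Step 1: the size of the forcing.* Put $\chi_i(s)=(My^{(i)})_i/|b_i^{(i)}|$, and put $\chi_i(s)=0$ where this is undefined. Given $G$ and the initial values on $G-i$, each $\chi_i(s)$ is zero or $N(0,\varsigma^2)$. By Jensen's inequality,

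$$\zeta_i=1+|v_i(0)|+\int_0^\infty e^{-s}|\chi_i(s)|\,ds$$

satisfies $\mathbb Ee^{c_1\zeta_i^2}\le C$ for some $c_1>0$. Put $\Lambda=L/\sqrt\ell$, which tends to infinity. By Markov's inequality, w.h.p.

$$\sum_ie^{c_1\zeta_i^2}\le\Lambda n,\qquad\text{and hence}\qquad\max_i\zeta_i\le C\sqrt\ell .$$

Let $K$ be a large constant. Let $[0,s_*]\subseteq[0,S]$ be the maximal initial interval on which

$$\omega\le n,\qquad |D^{(i)}|\le K\zeta_i,\qquad\xi^{(i)}\le\sqrt n\quad\text{for all }i.\tag{13}$$

These bounds hold strictly at $s=0$, because $|D^{(i)}(0)|\le C|v_i(0)|$ and $\xi^{(i)}(0)\le1$. While they hold, all the solutions can be continued.

*Step 2: concentration.* Put $c_2=c_1/(4K^2)$. Call $x\in\mathbb R^n$ *tame* if $\sum_je^{c_2x_j^2}\le2\Lambda n$.

Under (13) we have $|y_j|\le K\zeta_j$, since $y_j^{(j)}=0$. Hence

$$\sum_je^{c_2(y_j^{(i)})^2}\le\frac12\sum_j\Big(e^{c_1\zeta_j^2}+e^{4c_2(D_j^{(i)})^2}\Big)\le\frac12\Big(\Lambda n+n+e^{c_1\zeta_i^2}\Big).$$

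So every $y^{(i)}$ is tame on $[0,s_*]$.

Fix a tame $x$ with $x_i=0$. Then $\max x_j^2\le C_K\ell$ and $\sum x_j^4\le C_K\Lambda n$, where $C_K$ may depend on $K$. By Bernstein's inequality, with probability at least $1-n^{-10}$,

$$\Big|\frac1d\sum_jA_{ij}x_j^2-\frac{|x|^2}n\Big|\le C_K\Big(\sqrt{\frac{\Lambda\ell}d}+\frac{\ell^2}d\Big)=o(\eta).\tag{14}$$

Define the excess $x_j^\sharp=\operatorname{sgn}(x_j)(|x_j|-\sqrt L)_+$. Since $L\ge d^{1/6}$,

$$\mathbb E\exp\Big(\frac{c_2}2\sum_jA_{ij}(x_j^\sharp)^2\Big)\le\exp\Big(p\sum_{|x_j|>\sqrt L}e^{c_2x_j^2/2}\Big)\le\exp\big(2d\Lambda e^{-c_2L/2}\big)\le2 .$$

So with probability at least $1-n^{-10}$,

$$\sum_jA_{ij}(x_j^\sharp)^2\le C_K\ell .\tag{15}$$

Take a grid of spacing $n^{-4}$ in $[0,S]$. By independence and a union bound, w.h.p. (14) and (15) hold with $x=y^{(i)}(s)$, for every $i$ and every grid time at which this vector is defined and tame.

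*Step 3: regularity.* Consider a grid time $s\le s_*$. We have $|y-y^{(i)}|\le C_K\sqrt\ell=o(L)$. So (14) gives the first bound in (4), with $o(\eta)$ in place of $\eta$.

The map $x\mapsto x^\sharp$ is $1$-Lipschitz, so (15) gives $\sum_jA_{ij}(y_j^\sharp)^2\le L^2$ for all $i$. Summing over $i$ gives $|y^\sharp|^2\le2nL^2/d$.

Put $y^\flat=y-y^\sharp$ and $A_0=A-p\mathbf 1\mathbf 1^T$. The entries of $y^\flat$ have absolute value at most $\sqrt L$, so

$$\|\operatorname{diag}(y^\flat)A_0\operatorname{diag}(y^\flat)\|\le C_AL\sqrt d .$$

Let $x$ be $y$ or $y^\flat$. For unit vectors $u,\tilde u$,

$$\Big|\sum_{i,j}A_{ij}u_iy_i^\sharp x_j\tilde u_j\Big|\le\Big(\sum_{i,j}A_{ij}u_i^2x_j^2\Big)^{1/2}\Big(\sum_{i,j}A_{ij}(y_i^\sharp)^2\tilde u_j^2\Big)^{1/2}\le L\sqrt{2d}.$$

Also $p|y^\sharp||x|\le L\sqrt{3d}$. Hence $\|\operatorname{diag}(y^\sharp)A_0\operatorname{diag}(x)\|\le3.2L\sqrt d$. Adding the three terms and using $L\sqrt d=\eta d$ gives the second bound in (4), with constant $C_A+7$.

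Under (13) we have the crude bound $|Y'|\le Cn^{3/2}$. So $Y$ moves by $O(n^{-5/2})$ between grid times, and (4) holds on all of $[0,s_*]$.

*Step 4: continuation.* Lemmas 4.2 and 4.3 now apply, with constants independent of $K$. The forcing for $Y^{(i)}$ satisfies $|f|\le Ce^{-s}|\chi_i|$, so $\delta_*\le C\zeta_i$. Therefore

$$\omega\le C,\qquad|D^{(i)}|\le C_1\zeta_i,\qquad\xi^{(i)}\le C\ell^{3/2}.$$

Choose $K>C_1$. Then all bounds in (13) are strict at $s_*$, so $s_*=S$. Since $Y_i^{(i)}=0$, we also get $|Y_i|\le|D^{(i)}|\le L$.

*Step 5: the derivative of $b_i$.* W.h.p. $|\chi_i|\le C\sqrt\ell$ for all $i$ and all grid times. At those times (5) gives $|(D^{(i)})'|\le C\sqrt\ell$. Since $(y^{(i)})'_i=0$, all entries of $y'$ are $O(\sqrt\ell)$. Hence so are all entries of $x=(y^{(i)})'$.

This vector $x$ is independent of the edges at $i$. As in Step 2, Bernstein's inequality shows that w.h.p., for all $i$ and all grid times,

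$$\frac1d\sum_jA_{ij}x_j^2\le\frac{2|x|^2}n+\frac{C\ell^2}d .$$

Thus $|b_i'|^2\le C(g^2+\eta)$ at grid times. Differentiating (2) and using $\|H(Y)\|\le C$ gives $|\kappa'|\le C$ and

$$|Y'|+|Y''|\le C\sqrt n.\tag{16}$$

This extends the bound to all times. ∎

### B.4 Nobody Remains Undecided

Call the graph and initial values *good* if they satisfy (3) and the conclusion of Proposition 4.4. By (2), the vector $Z=Y_i$ solves

$$Z'=Q_iZ+h,\qquad Q_i=\begin{pmatrix}0&b_i^T\\ b_i&0\end{pmatrix}-\kappa I,\tag{17}$$

with $h=(\omega(My)_i,0)$. The top eigenvalue of $Q_i$ is $|b_i|-\kappa$, with unit eigenvector $q=(1,b_i/|b_i|)/\sqrt2$. All other eigenvalues are at most $-\kappa$.

For any $Z$, put $\alpha=\langle q,Z\rangle$ and $\nu=|Z-\alpha q|$. The first coordinate of $Z$ is within $\nu$ of $\alpha/\sqrt2$.

**Lemma B.2.** *There is a constant $s_0$ with the following property. For good data, every solution of (17), with any $h$, satisfies for $s_0\le r\le s\le S$:*

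$$|\alpha(s)-\alpha(r)|\le\tfrac1{10}|Z(r)|+2\int_r^s|h|,\tag{18}$$

$$\nu(s)\le\tfrac14|\alpha(s)|+e^{-(s-r)/4}|Z(r)|+2\int_r^se^{-(s-u)/4}|h(u)|\,du.\tag{19}$$

*Proof.* By (16), $g$ is bounded and Lipschitz. Lemma 4.2 therefore gives $g(s)^3\le C(e^{-s}+\eta)$ for $s\ge1$. Put $\mu=\big||b_i|-\kappa\big|$, which is $O(\omega+\eta)$. For large $s$ we also have $|q'|^2\le C|b_i'|^2\le C(g^2+\eta)$.

Let $\epsilon=1/100$. We can choose $s_0$ so that on $[s_0,S]$,

$$\kappa\ge\tfrac12,\qquad \mu\le\epsilon,\qquad|q'|\le\epsilon,\qquad\int\mu\le\epsilon,\qquad\int|q'|^2\le\epsilon^2 .$$

Since $q'\perp q$, equation (17) gives

$$|\alpha'|\le\mu|\alpha|+|q'|\nu+|h|,\qquad\nu'\le-\nu/2+|q'||\alpha|+|h| .$$

Let $\alpha_*=\max_{[r,s]}|\alpha|$ and $h_*=\int_r^s|h|$. The second inequality and Young's convolution inequality give

$$\|\nu\|_{L^2[r,s]}\le\nu(r)+2\epsilon\alpha_*+h_* .$$

Hence

$$\int_r^s|\alpha'|\le\epsilon\alpha_*+\epsilon\big(\nu(r)+2\epsilon\alpha_*+h_*\big)+h_* .$$

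Since $\alpha_*\le|Z(r)|+\int_r^s|\alpha'|$, this proves (18).

Put $\psi=\nu-|\alpha|/4$. Wherever $\psi>0$ we have $|\alpha|<4\nu$, and the two differential inequalities give $\psi'\le-\psi/4+2|h|$. This proves (19). ∎

**Proof of Proposition 4.5.** Let $J=[S/2,S]$.

*Step 1: one time decides.* Apply Lemma B.2 to $Z=Y_i$, for which $|h|\le C\sqrt n\,e^{-s}$. By (19) with $r=s_0$, we have $\nu\le|\alpha|/4+n^{-9}$ on $J$. Put $\alpha_i=\alpha(S/2)$. By (18), $|\alpha-\alpha_i|\le|\alpha_i|/8+n^{-9}$ on $J$. Therefore

$$\big|y_i(s)-\alpha_i/\sqrt2\big|\le0.4\,|\alpha_i|+3n^{-9}\qquad(s\in J).\tag{20}$$

For good data, $|V|\asymp\sqrt n\,e^s$ passes through the value $n^{60}$ during $J$. By Lemma 3.1(3), it takes this value only once in $[0,T)$. Call $i$ *undecided* if $|v_i|\le n^{-6}|V|$ at that moment.

Since $|y|\asymp\sqrt n$, inequality (20) has two consequences:

- if $i$ is undecided, then $|y_i|\le Cn^{-11/2}$ on $J$;
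- otherwise, $|y_i|\ge n^{-6}$ on $J$.

Fix $G$ and $i$. It suffices to show that, with probability at most $Cn^{-2}$, the data are good and $i$ is undecided.

Let $s_1\ge s_0$ be a large constant. For good data, the times $\tau$ with $s(\tau)\in[s_1,s_1+1]$ form an interval in $[0,C]$ of length at least $ce^{-s_1}$. So a fixed set of $O(1)$ times meets every such interval. Fix one of these times, $\tau_0$.

Let $U$ be the set of good initial values for which $i$ is undecided and $s(\tau_0)\in[s_1,s_1+1]$. Let $\Phi$ be the flow map of (1) up to $\tau_0$. We will show that $\Pr(U)\le2n^{-2}$.

*Step 2: a small push makes $i$ decided.* We claim that

$$\Phi(x)+\delta e_i\notin\Phi(U)\qquad\text{for }x\in U\text{ and }n^{-5}\le\delta\le n^{-3}.\tag{21}$$

Express the solution starting at $\Phi(x)+\delta e_i$ in the coordinates belonging to $x$, that is, with the same $W(0)$ and $M$. Start its clock at $r=s(\tau_0)$. It then solves (2) with $f=0$.

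Put $\delta_0=\omega(r)\delta$. Since $|y_i|\le L$, the push changes $\log R$ by $O(\delta_0L/n)$. Thus

$$D(r)=\delta_0e_i+O(\eta\delta_0),\qquad\xi(r)=O(\eta\delta_0).$$

By Lemma 4.3 and continuity, the new solution exists up to $S$, with $\tilde\omega\asymp\omega$ and $|D|+e^{-s/2}\xi\le C\delta_0$.

The difference $Z=\tilde Y_i-Y_i$ solves (17) with

$$h=(\tilde Q_i-Q_i)\tilde Y_i+\big((\tilde\omega M\tilde y-\omega My)_i,\,0\big).$$

Here $\|\tilde Q_i-Q_i\|\le C\delta_0/\sqrt d$ by (5), and $|\tilde Y_i|\le2L$. So $|h|\le C(\eta+e^{-s/2})\delta_0$, with $C$ independent of $s_1$. Choose $s_1$ so that $\int_r^S|h|\le\delta_0/100$.

For this $Z$, (18) gives $\alpha\ge\delta_0/2$. Then (19) gives $\tilde y_i-y_i\ge\delta_0/5$ on $J$. Since $|y_i|\le Cn^{-11/2}$, we conclude that $\tilde y_i\ge cn^{-5}$ on $J$.

The new solution also passes through $|\tilde V|=n^{60}$ during $J$. At that moment $|\tilde v_i|/|\tilde V|\ge cn^{-11/2}>n^{-6}$. So it does not come from $U$, which proves (21).

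*Step 3: volume.* By (21), the sets $\Phi(U)+jn^{-5}e_i$, for $j=0,\dots,n^2$, are pairwise disjoint.

Let $x\in U$. Within distance $1$ of its trajectory on $[0,\tau_0]$, the Jacobian $H(X)+M$ of the vector field has bounded norm, because $R\le Ce^{s_1}$. By Grönwall's inequality in backward time,

$$\Psi_j(x)=\Phi^{-1}\big(\Phi(x)+jn^{-5}e_i\big)$$

is defined and lies within $Cn^{-3}$ of $x$.

By (3), $|x|\le n\ell$. So the Gaussian densities at $x$ and at $\Psi_j(x)$ differ by a factor $1+o(1)$. By Lemma 3.1(2), $\Psi_j$ preserves volume. Thus the disjoint sets $\Psi_j(U)$ each have probability at least $\Pr(U)/2$, and $\Pr(U)\le2n^{-2}$.

A union bound over $\tau_0$ and $i$ completes the proof. ∎

## Appendix C. Evolution on the Block Model

**Proof of Proposition 4.7.** The assumption on $\gamma$ says that $\gamma\gg h^2$. By (10), $e^{-\tau_1}\asymp\gamma h\gg h^3$. So $\tau_1=O(\log\ell)$ and $h\tau_1\to0$.

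Put $B(\tau)=Ke^{(\tau-\tau_1)/4}$. Choose the constant $K$ so that $f,\psi_i\le B/2$ under (8). Then

$$B(0)\asymp(\gamma h)^{1/4}\gg h,\qquad\int_0^\tau B\le4B(\tau),\qquad\int_0^{\tau_1}(h+B^2)\le C .$$

Inside $N_P$ only, clip the entries of $x(u)$ to $[-B(u),B(u)]$ at each time $u$. The clipped equation has a solution on $[0,\tau_1]$ for every graph. From now on $x$ denotes this solution. We will show that w.h.p. the clipping never acts.

If $\max d_i\le C$, then in each of the $1$-, $2$- and $\infty$-norms,

$$|N_P(x)(\tau)-N_P(\tilde x)(\tau)|\le CB(\tau)^2\sup_{u\le\tau}|x(u)-\tilde x(u)|.\tag{22}$$

*Step 1: the average opinion stays small.* The consensus direction $\mathbf 1$ grows faster than $\sigma$, so it needs a separate argument.

When $\max d_i\le C$, Grönwall's inequality bounds all entries of $x$ and $x'$ by $Ce^{C\tau_1}=\ell^{O(1)}$. Consider two inputs that both obey this degree bound, and that differ only in the seed status and edges of one vertex. The entries of $P-\tilde P$ then have absolute sum $O(1)$. Grönwall's inequality in the $1$-norm gives

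$$|x-\tilde x|_1\le\ell^{O(1)}.\tag{23}$$

Let $\pi=\frac1n\sum_ix_i$, and let $\hat\pi$ be $\pi$ clipped to $[-1,1]$. The solution is odd in $x(0)$. A permutation exchanging the two communities preserves the law of the graph and of the seed set, and it negates $\sigma$. Hence $\mathbb E\hat\pi=0$.

Group the randomness into $n$ independent blocks. Block $i$ contains the seed status of $i$ and its edges to vertices $j<i$. The degree bound fails with probability at most $n^{-10}$, so (23) and the Efron–Stein inequality give $\operatorname{Var}\hat\pi\le\ell^{O(1)}/n$.

Apply Chebyshev's inequality at level $n^{-1/4}$ on a grid of spacing $n^{-1/4}$. Since $|\pi'|\le\ell^{O(1)}$, we get $|\pi|\le n^{-1/5}$ on $[0,\tau_1]$ w.h.p.

*Step 2: the mean square error.* Write $|v|_*=|v|/\sqrt n$, and put $y=x-f\sigma$. W.h.p.

$$|y(0)|_*\le2h\sqrt\gamma,\qquad|\langle\sigma,y(0)\rangle|/n\le n^{-1/5}.$$

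We have $N_P(f\sigma)=(\sigma\circ P\mathbf 1)f\int_0^\tau f^2$ and $|P\mathbf 1-r\mathbf 1|_*\le Ch$. So (8), (22) and Step 1 give

$$y'=\frac{\sigma\sigma^T}ny+\mathcal E,\qquad|\mathcal E|_*\le Cn^{-1/5}+Chf+C(h+B^2)\sup_{u\le\tau}|y(u)|_* .$$

Put $U(\tau)=\sup_{u\le\tau}e^{-u}|y(u)-y(0)|_*$. Variation of constants gives

$$U(\tau)\le C\Big[n^{-1/5}+\gamma h^2\tau_1+\big(h+B(0)^2\big)h\sqrt\gamma\Big]+C\int_0^\tau(h+B^2)U .$$

The bracket is $o(\gamma h)$, because $h\ll\sqrt\gamma$ and $B(0)^2\asymp\sqrt{\gamma h}$. By Grönwall's inequality, $U=o(\gamma h)$. Therefore, uniformly on $[0,\tau_1]$,

$$|y|_*\le2h+o(f)=o(B).\tag{24}$$

*Step 3: the error in each neighborhood.* Let $[0,\tau_*]\subseteq[0,\tau_1]$ be the maximal initial interval on which $|x|_\infty\le B$. Let $x^{(i)}$ be the clipped solution with the edges at $i$ deleted, and let $P^{(i)}$ be the corresponding matrix. Put $D=x-x^{(i)}$. Then

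$$D'=P^{(i)}D+(P-P^{(i)})x+\big[N_P(x)-N_{P^{(i)}}(x)\big]+\big[N_{P^{(i)}}(x)-N_{P^{(i)}}(x^{(i)})\big].$$

On $[0,\tau_*]$ the two middle terms have $1$-norm at most $CB$. Since $\|P-P^{(i)}\|\le Ch$, we have $\|P^{(i)}-\bar P\|\le Ch$. By (23), $|\bar PD|\le\ell^{O(1)}/\sqrt n\le B$. Hence

$$|D|'\le CB+C(h+B^2)\sup_{u\le\tau}|D(u)|,$$

and so $|D|\le CB$. Together with (24), this shows that $z=x^{(i)}-f\sigma$ satisfies

$$|z|_\infty\le CB,\qquad|z|_*\le\theta_nB,\tag{25}$$

for a deterministic sequence $\theta_n\to0$.

Fix any vector $z$ satisfying (25). At most $\theta_nn$ of its entries exceed $\sqrt{\theta_n}B$ in absolute value. The probability that $i$ has at least $\delta\ell$ neighbors among them is at most $(ea\theta_n/\delta)^{\delta\ell}$. This is at most $n^{-10}$ if $\delta\to0$ slowly enough. Outside that event, $\sum_jP_{ij}|z_j|=o(B)$ under (8).

Since $x^{(i)}$ is independent of the edges at $i$, we may apply this to every $i$ and every time in a grid of spacing $1/n$. Moreover, $\sum_jP_{ij}|D_j|\le Ch|D|=o(B)$. The entries of $y'$ are bounded on $[0,\tau_*]$, so the estimate extends between grid times. Thus w.h.p.

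$$\max_i\sum_jP_{ij}|x_j-f\sigma_j|=o(B)\qquad\text{on }[0,\tau_*].\tag{26}$$

*Step 4: each individual.* Substituting (26) into (7) gives, on $[0,\tau_*]$,

$$(\sigma_ix_i)'=c_if+d_if\int_0^\tau(\sigma_ix_i)f+o(B).$$

Also $|x_i(0)|\le h=o(B(0))$. Comparison with (9) and Grönwall's inequality give $\sigma_ix_i=\psi_i+o(B)$, uniformly in $i$.

In particular $|x|_\infty\le B/2+o(B)$, so $\tau_*=\tau_1$. The clipping never acts, and $x$ is the solution of (7). ∎
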